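# Testing for a constant correlation matrix when the variables are nearly collinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much collinearity the fluctuation test of Wied (2017) for a constant correlation matrix can tolerate. The dimension $p$ is fixed, and the $T$ observations are an invertible affine image, which may depend on $T$, of a fixed nondegenerate stationary mixing process with more than four moments. For $p\le4$, the statistic has its usual null limit if and only if $\sum_{i,j}\rho_{ij}^3(R^{-1})_{ij}=o(\sqrt T/\log\log T)$, where $R=(\rho_{ij})$ is the correlation matrix. At an explicit threshold, the asymptotic size jumps from the nominal level to one. For larger $p$, the exact criterion contains one further term. The criterion can be estimated from the data. We also show that a linearized version of the test keeps its size and its local power uniformly over all positive definite correlation matrices.

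## 1. Introduction

Financial returns are often close to being linearly dependent. Examples are an index together with its main constituents, bonds with neighbouring maturities, and the exchange rates between three currencies, whose log returns add up to almost zero. Hedging strategies rely on such relations, so the stability of the correlation matrix is of particular interest in these cases.

Wied, Krämer and Dehling (2012) test the constancy of a single correlation. Wied (2017) treats a whole matrix by comparing successively calculated correlations with their full-sample values and standardizing the differences with a bootstrap covariance matrix. Galeano and Wied (2017) use this statistic to date multiple breaks. The theory in these papers concerns a fixed distribution. Wied (2017) remarks that the bootstrap matrix may be hard to invert and that the size deteriorates at high correlations.

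This raises the question of how close to singular the correlation matrix may be. For a test of the covariance matrix, such as that of Aue et al. (2009), a linear transformation removes the collinearity without changing the hypothesis. Correlations have no such invariance.

We answer the question for a fixed number of variables that are linear combinations of a stationary mixing process. The answer is not determined by the smallest eigenvalue of $R$. The relevant quantities are
$$\kappa_n(R):=\sum_{i,j=1}^p\rho_{ij}^n\,(R^{-1})_{ij},\qquad n=3,5,\ldots$$
The standardized sample correlations are asymptotically standard normal if and only if $\kappa_3=o(\sqrt T)$. The test statistic has its usual limit if and only if $\kappa_3\log\log T+\kappa_m=o(\sqrt T)$, where $m$ is the smallest odd integer with $m\ge\max(3,p-1)$. Pairs of variables and one-factor models always satisfy this condition. For every $p\geq3$, however, the largest null rejection probability over all positive definite $R$ tends to one. Cumulating estimated influence functions removes the problem.

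It is well known that Wald-type tests can be sensitive to curvature; see Gregory and Veall (1985) and Andrews and Mikusheva (2016). Kasy (2015) gives general conditions for the uniform validity and the failure of the delta method. He standardizes each coordinate separately, whereas the failure found here is a joint phenomenon. Archakov and Hansen (2026) find that standardized sample correlations behave considerably worse in finite samples than statistics based on the matrix logarithm. To our knowledge, no necessary and sufficient condition on a nearly singular $R$ was previously available, either for the test or for the sample correlation matrix.

Several ingredients are borrowed. The splitting of a covariance perturbation into a rescaling and a remainder underlies the test of Jennrich (1970) and the quotient geometry of David and Gu (2019); Kuketayev (2026) relates the two. The factor $\log\log T$ arises as in Darling and Erdős (1956). Cumulating estimated scores is also standard (Zeileis and Hornik, 2007), and our contribution to that part is the uniformity in $R$.

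Section 2 gives the null behavior of the original test, Section 3 treats the modified test and its local power, Section 4 works out examples, and Section 5 concludes. The proofs are in the appendix.

## 2. The Fluctuation Test

Fix $p\ge2$ and put $d=p(p-1)/2$. We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|_1$ for the sum of absolute values. The space $\mathbb S$ of symmetric $p\times p$ matrices carries the inner product $\langle V,W\rangle=\operatorname{tr}(VW)$. A prime denotes the transpose or adjoint, and $R^{\circ n}$ is the entrywise power, so that $\kappa_n(R)=\operatorname{tr}(R^{-1}R^{\circ n})$.

Under the null hypothesis $H_0$, we observe
$$X_t=\mu_T+\Lambda_TZ_t,\qquad t=1,\ldots,T,$$
with arbitrary deterministic vectors $\mu_T$ and invertible matrices $\Lambda_T$.

Let $\hat\rho_k\in\mathbb R^d$ contain the pairwise sample correlations of $X_1,\ldots,X_k$. A bootstrap series consists of $\lfloor T/l\rfloor$ blocks drawn with replacement from the $T-l+1$ overlapping blocks of length $l$. Let $\hat E$ be $T$ times the empirical covariance matrix of the correlation vectors of $B$ such series. The statistic of Wied (2017) is
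$$A_T:=\max_{2\le k\le T}\frac k{\sqrt T}\left\|\hat E^{-1/2}(\hat\rho_k-\hat\rho_T)\right\|_1,$$
where the root is the symmetric one and $A_T:=\infty$ if the expression is undefined. The test rejects if $A_T$ exceeds the $(1-\alpha)$-quantile $z_\alpha$ of
$$A:=\sup_{0\le s\le1}\|B^d(s)\|_1,$$
where $B^d$ consists of $d$ independent standard Brownian bridges.

**Assumption 1.** The process $(Z_t)$ does not depend on $T$ and is strictly stationary with mean $0$ and covariance matrix $I$. For some $r\in(2,3]$, $\mathsf E|Z_t|^{2r}<\infty$, and the strong mixing coefficients at lag $j$ are $O(j^{-\theta})$ for some $\theta>r/(r-2)$.

**Assumption 2.** The long-run covariance $\Gamma$ of $(Z_tZ_t')$ is positive definite as an operator on $\mathbb S$. Moreover, $\mathsf P(u'Z_1=u'Z_2)=0$ for every $u\ne0$.

**Assumption 3.** As $T\to\infty$, we have $l\to\infty$, $l/T\to0$, $B\to\infty$ and $\log B=o(T/l)$.

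Assumptions 1 and 2 keep the shocks regular, so that all collinearity comes from $\Lambda_T$. They hold, for example, for the Gaussian independent and MA(1) designs of Wied (2017). The second part of Assumption 2 ensures that $\hat\rho_2$ is defined. Assumption 3 allows $l$ to grow like any power of $T$ below one and $B$ like any power of $T$.

Let $U$ be the matrix $\Lambda_T$ with its rows normalized to unit vectors $u_1',\ldots,u_p'$. The correlation matrix is then $R=R_T=UU'$. If $S_k$ is the sample covariance matrix of $Z_1,\ldots,Z_k$, with divisor $k$, then $\hat\rho_k=\varrho(S_k)$, where
$$\varrho(S):=\left(\frac{u_i'Su_j}{\sqrt{u_i'Su_i\;u_j'Su_j}}\right)_{i<j}.$$
Write the Taylor expansion of this map as
$$\varrho(I+W)=\rho+DW+q(W)+O(|W|^3),$$
with $D$ linear and $q$ quadratic, and put $E:=D\Gamma D'$. This matrix is positive definite. For fixed $U$, it is the usual asymptotic covariance matrix of $\sqrt T\hat\rho_T$. The dependence of $U,\rho,D,q$ and $E$ on $T$ is suppressed.

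We begin with the full-sample estimator.

**Theorem 1.** *Under $H_0$ and Assumptions 1 and 2, $\sqrt T\,E^{-1/2}(\hat\rho_T-\rho)\to_d\mathcal N(0,I_d)$ if and only if $\kappa_3(R_T)/\sqrt T\to0$.*

The test also uses short subsamples and therefore needs more. With $m$ the smallest odd integer satisfying $m\ge\max(3,p-1)$, define
$$\gamma_T:=\frac{\kappa_3(R_T)\log\log T+\kappa_m(R_T)}{\sqrt T},\qquad 
c_T:=\frac{2\log\log T}{\sqrt T}\max_{W\in\mathbb S,\,|W|\le1}\left\|E^{-1/2}q(\Gamma^{1/2}W)\right\|_1 .$$

**Theorem 2.** *Under $H_0$ and Assumptions 1, 2 and 3, the following statements hold.*

*(a) $A_T\to_dA$ if and only if $\gamma_T\to0$.*

*(b) $A_T\to_p\infty$ if and only if $\gamma_T\to\infty$.*

*(c) Suppose that $\gamma_T=O(1)$ and $\kappa_m(R_T)=o(\sqrt T)$. (For $p\le4$, the second condition follows from the first.) Then there are random variables $A_T^\circ\to_dA$ such that*
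$$A_T=\max(A_T^\circ,c_T)+o_{\mathsf P}(1).$$
*Moreover, $C^{-1}\gamma_T-o(1)\le c_T\le C\gamma_T$ for a constant $C$ that does not depend on $(\Lambda_T)$.*

Part (c) yields a sharp threshold for the size.

**Corollary 1.** *In the situation of Theorem 2(c), let $c_T\to c_\infty$. The rejection probability tends to $\alpha$ if $c_\infty<z_\alpha$ and to $1$ if $c_\infty>z_\alpha$.*

To see the mechanism, note that the standardized quadratic term of $\hat\rho_k$ is of order $\kappa_3/k$. After weighting by $k/\sqrt T$, it is equally large on every time scale. There are about $\log T$ nearly independent scales, and the largest contribution among them is close to the constant $c_T$. The term $\kappa_m$ accounts for the first few observations, for which the higher Taylor terms matter as well.

Neither the bootstrap nor the choice of norm causes the failure. The same proof applies if $\hat E$ is replaced by $E$, or if $\|\cdot\|_1$ is replaced throughout by another norm. Nor does (b) rest on our convention for singular $\hat E$. We show that the studentized process of the single contrast $\operatorname{tr}(R^{-1}\hat R_k)$ diverges, where $\hat R_k$ is the matrix form of $\hat\rho_k$.

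The criterion can be evaluated from the data, even when the test fails.

**Theorem 3.** *Let $\hat\gamma_T$ be $\gamma_T$ with $R_T$ replaced by $\hat R_T$. Under $H_0$ and Assumptions 1 and 2, $\hat\gamma_T/\gamma_T\to_p1$ for every sequence $(\Lambda_T)$.*

## 3. A Modified Test and Its Local Power

Since the problem lies in the nonlinear terms, we cumulate only the linear one. Let $\hat X_{i,t}$ be $X_{i,t}$ standardized with its full-sample mean and standard deviation (divisor $T$), and put
$$\xi_t:=\left(\hat X_{i,t}\hat X_{j,t}-\tfrac12\hat\rho_{T}^{\,ij}(\hat X_{i,t}^2+\hat X_{j,t}^2)\right)_{i<j},$$
$$\tilde E:=\frac1{l(T-l+1)}\sum_{i=1}^{T-l+1}\Big(\sum_{t=i}^{i+l-1}\xi_t\Big)\Big(\sum_{t=i}^{i+l-1}\xi_t\Big)',\qquad
\tilde A_T:=\max_{k\le T}\frac1{\sqrt T}\Big|\tilde E^{-1/2}\sum_{t=1}^k\xi_t\Big|.$$
No resampling is needed. We use the Euclidean norm so that the statistic does not depend on the choice of the matrix root.

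We consider the local alternatives
$$X_t=\mu_T+\Lambda_T\big(I+T^{-1/2}g(t/T)\big)^{1/2}Z_t,$$
where $g:[0,1]\to\mathbb S$ is a uniform limit of step functions. The case $g=0$ is $H_0$. Put $J(s):=\int_0^sg(v)\,dv-s\int_0^1g(v)\,dv$. The kernel $\mathcal V$ of $D$ consists of the perturbations which, to first order, only rescale the variables.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $l\to\infty$ and $l/T\to0$. Under the local alternatives, for every sequence $(\Lambda_T)$ and every $x>0$,*
$$\mathsf P(\tilde A_T>x)-\mathsf P\Big(\sup_{0\le s\le1}\big|B^d(s)+E^{-1/2}DJ(s)\big|>x\Big)\to0.$$
*Moreover, $|E^{-1/2}DJ(s)|$ lies between two positive multiples of $\operatorname{dist}(J(s),\mathcal V)$, with factors that depend only on $\Gamma$.*

Since $(\Lambda_T)$ is arbitrary, the convergence is uniform over all invertible matrices. The null limit is $\sup_s|B^d(s)|$, whose distribution is given by Kiefer (1959). The limiting power is close to one whenever $\sup_s\operatorname{dist}(J(s),\mathcal V)$ is large, however close $R_T$ is to singularity.

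## 4. Application to Factor Models and Currency Triangles

**Example 1 (one factor).** Let $\rho_{ij}=\lambda_i\lambda_j$ for $i\ne j$, with $|\lambda_i|\le1$. Then
$$v'R^{\circ n}v=\Big(\sum_iv_i\lambda_i^n\Big)^2+\sum_iv_i^2(1-\lambda_i^{2n}).$$
For odd $n$, we have $|\lambda^n-\lambda|\le n\sqrt{1-\lambda^2}$ and $1-\lambda^{2n}\le n(1-\lambda^2)$. Hence $v'R^{\circ n}v\le3n^2p\,v'Rv$ and $\kappa_n\le3n^2p^2$. The original test is therefore uniformly valid over all positive definite one-factor matrices. These include all matrices with $p=2$ and all nonnegative equicorrelation matrices, no matter how fast the correlations approach one.

**Example 2 (the smallest eigenvalue).** We always have $\kappa_n\le p/\lambda_{\min}(R)$, so $\lambda_{\min}\sqrt T/\log\log T\to\infty$ is sufficient for $A_T\to_dA$.

Suppose now that $|\rho_{ij}|\le\bar\rho<1$ for $i\neq j$. We have $v'R^{\circ m}v=|\sum_jv_ju_j^{\otimes m}|^2$. Taking the inner product with the unit tensor
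$$u_i^{\otimes(m-p+1)}\otimes\bigotimes_{j\ne i}\frac{u_i-\rho_{ij}u_j}{\sqrt{1-\rho_{ij}^2}}$$
gives $v'R^{\circ m}v\ge v_i^2(1-\bar\rho^2)^{p-1}$ for every $i$. Thus $\kappa_m$ is of exact order $1/\lambda_{\min}$. In this case the size tends to one if $\lambda_{\min}=o(T^{-1/2})$, and for $p\le4$ the sufficient condition above is also necessary.

**Example 3 (a currency triangle).** Let $p=3$, let the $Z_t$ be independent standard normal vectors, and let $\Lambda_T=R^{1/2}$. Let all correlations equal $\rho_0=-(1-\varepsilon)/2$ with $\varepsilon\to0$. The smallest eigenvalue is $\varepsilon$, with eigenvector $v=\mathbf 1/\sqrt3$, and $\kappa_3\sim3/(4\varepsilon)$. A calculation in the appendix gives
$$c_T\sim\frac{3\log\log T}{8\,\varepsilon\sqrt T},\qquad E^{-1/2}D(vv')=\tfrac13\mathbf 1. \tag{1}$$
For $\varepsilon=a\log\log T/\sqrt T$, the size therefore tends to $\alpha$ if $a>3/(8z_\alpha)$ and to one if $a<3/(8z_\alpha)$. Taking $\varepsilon=1/T$ and adding uncorrelated variables gives $\gamma_T\to\infty$ for every $p\ge3$, whatever the process $(Z_t)$.

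Pairwise tests keep their size here, but they miss changes that the modified test detects. Take $g(s)=M\,1\{s>1/2\}\,vv'$, a break in how closely the three returns cancel. By (1), the drift in Theorem 4 has norm $|M|/(4\sqrt3)$ at $s=1/2$ for every $\varepsilon$. The limiting power of $\tilde A_T$ thus tends to one as $M\to\infty$.

In contrast, the covariance matrix of each pair changes only by $O(\varepsilon/\sqrt T)$. The Kullback–Leibler divergence between the null and alternative laws of its sample is then $O(\varepsilon^2)\to0$. Any Bonferroni combination of pairwise tests of asymptotic level $\alpha/3$ has limiting power at most $\alpha$.

**Example 4 (the term $\kappa_m$ is needed).** Let $p=6$, $\theta_j=\pi j/6$ and $\rho_{ij}=f(\theta_i-\theta_j)$, where
$$f(\theta)=\frac{\cos\theta+\varepsilon\cos3\theta+\varepsilon^2\cos5\theta}{1+\varepsilon+\varepsilon^2}.$$
For odd $n$, the matrix $R^{\circ n}$ has the eigenvectors $(e^{\mathrm i\nu\theta_j})_j$, $\nu=\pm1,\pm3,\pm5$. The eigenvalue is six times the sum of the Fourier coefficients of $f^n$ at frequencies congruent to $\nu$ modulo $12$. For $|\nu|=1,3,5$, the eigenvalues have exact orders $(1,\varepsilon,\varepsilon^2)$ if $n=1$, $(1,1,\varepsilon)$ if $n=3$, and $(1,1,1)$ if $n=5$. Hence $\kappa_3\asymp\varepsilon^{-1}$ and $\kappa_5\asymp\varepsilon^{-2}$. For $\varepsilon=T^{-1/3}$, we have $\kappa_3\log\log T=o(\sqrt T)$, and yet $A_T\to_p\infty$.

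## 5. Conclusion

For a fixed number of variables driven by a fixed stationary mixing process, one estimable index decides whether the fluctuation test for a constant correlation matrix keeps its null limit under near collinearity. The linearized test needs no condition on the correlation matrix beyond positive definiteness.

All results are asymptotic. Because $\log\log T$ grows slowly, the jump in Corollary 1 should be expected to appear as a gradual transition in practice, and we have not studied finite samples by simulation. Open questions are the case of growing $p$, and whether some multivariate Fisher transformation of $\hat\rho_k$ would also give a uniformly valid test.

## References

Andrews, I. and A. Mikusheva (2016): "A geometric approach to nonlinear econometric models," *Econometrica*, 84, 1249–1264.

Archakov, I. and P. R. Hansen (2026): "The generalized Fisher transformation: finite-sample properties and inference," arXiv:2606.13864.

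Aue, A., S. Hörmann, L. Horváth and M. Reimherr (2009): "Break detection in the covariance structure of multivariate time series models," *Annals of Statistics*, 37, 4046–4087.

Darling, D. A. and P. Erdős (1956): "A limit theorem for the maximum of normalized sums of independent random variables," *Duke Mathematical Journal*, 23, 143–155.

David, P. and W. Gu (2019): "A Riemannian structure for correlation matrices," *Operators and Matrices*, 13, 607–627.

Galeano, P. and D. Wied (2017): "Dating multiple change points in the correlation matrix," *TEST*, 26, 331–352.

Gregory, A. W. and M. R. Veall (1985): "Formulating Wald tests of nonlinear restrictions," *Econometrica*, 53, 1465–1468.

Jennrich, R. I. (1970): "An asymptotic $\chi^2$ test for the equality of two correlation matrices," *Journal of the American Statistical Association*, 65, 904–912.

Kasy, M. (2015): "Uniformity and the delta method," arXiv:1507.05731.

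Kergin, P. (1980): "A natural interpolation of $C^K$ functions," *Journal of Approximation Theory*, 29, 278–293.

Kiefer, J. (1959): "K-sample analogues of the Kolmogorov–Smirnov and Cramér–v. Mises tests," *Annals of Mathematical Statistics*, 30, 420–447.

Kuelbs, J. and W. Philipp (1980): "Almost sure invariance principles for partial sums of mixing B-valued random variables," *Annals of Probability*, 8, 1003–1036.

Kuketayev, A. (2026): "Connecting Riemannian geometry and statistical inference for correlation matrices," arXiv:2608.27209.

Lahiri, S. N. (2003): *Resampling Methods for Dependent Data*, Springer.

Mathias, R. (1997): "A bound for the matrix square root with application to eigenvector perturbation," *SIAM Journal on Matrix Analysis and Applications*, 18, 861–867.

Micchelli, C. A. and P. Milman (1980): "A formula for Kergin interpolation in $R^k$," *Journal of Approximation Theory*, 29, 294–296.

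Wied, D. (2017): "A nonparametric test for a constant correlation matrix," *Econometric Reviews*, 36, 1157–1172; arXiv:1210.1412.

Wied, D., W. Krämer and H. Dehling (2012): "Testing for a change in correlation at an unknown point in time using an extended functional delta method," *Econometric Theory*, 28, 570–589.

Zeileis, A. and K. Hornik (2007): "Generalized M-fluctuation tests for parameter instability," *Statistica Neerlandica*, 61, 488–508.

## A. Appendix

We abbreviate $W_k=S_k-I$, $\kappa=\kappa_3(R)$, $\bar\kappa=\kappa_m(R)$, $L=\log\log T$ and $n_T=\lfloor T/\sqrt L\rfloor$. The positive constants $c,C$ may change from line to line but never depend on $U$ or $T$. Products and powers of vectors are taken componentwise. All arguments also apply along subsequences.

We use two published results for the centered stationary sequence $(Z_t,Z_tZ_t'-I)$. Both hold under the moment and mixing conditions of Assumption 1.

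* Kuelbs and Philipp (1980, Theorem 4): the autocovariances are absolutely summable. On a suitable probability space, the $k$-th partial sum differs from a Brownian motion with the long-run covariance by $O(k^{1/2-\delta})$ almost surely, for some $\delta>0$.
* Lahiri (2003, Theorem 3.1): if $l\to\infty$ and $l/T\to0$, the empirical covariance of the $T-l+1$ overlapping block sums, divided by $l$, converges in probability to the long-run covariance.

We also use that the norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function, which is positive on $(0,\infty)$. The same holds after a shift by an element of the support.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and for (iv) also Assumption 3.*

*(i) The process $T^{-1/2}\lfloor sT\rfloor W_{\lfloor sT\rfloor}$ converges weakly to $\Gamma^{1/2}\mathbf W(s)$, where $\mathbf W$ is a standard Brownian motion in $\mathbb S$. Also, $|W_k|=O(\sqrt{\log\log k/k})$ almost surely.*

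*(ii) The Hausdorff distance between $\{\sqrt{k/(2L)}\,W_k:2\le k\le n_T\}$ and $\{\Gamma^{1/2}x:|x|\le1\}$ tends to zero in probability.*

*(iii) For each $\epsilon>0$, there is $\eta>0$ such that $\mathsf P(u_i'S_ku_i\ge\eta\text{ for all }i\text{ and all }k\ge2)\ge1-\epsilon$ for every $U$.*

*(iv) Let $I+W_b^*$ be the sample covariance matrix of the $b$-th bootstrap series of the $Z_t$. With probability tending to one, all these matrices have eigenvalues at least $1/4$. For every $j\ge1$, $B^{-1}\sum_b|\sqrt TW_b^*|^j=O_{\mathsf P}(1)$. The empirical covariance of the $\sqrt TW_b^*$ tends to $\Gamma$ in probability.*

*Proof.* (i) We have $kW_k=\sum_{t\le k}(Z_tZ_t'-I)-k\bar Z_k\bar Z_k'$. By the strong approximation and the law of the iterated logarithm (LIL), the last term is $O(\log\log k)$. Hence $kW_k=\Gamma^{1/2}\mathbf W(k)+o(\sqrt k)$ almost surely, which gives both claims.

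(ii) It suffices to compare $\{\mathbf W(k)/\sqrt{2kL}\}$ with the unit ball. By the LIL, these points have norm at most $1+o_{\mathsf P}(1)$.

Conversely, fix $x$ and $\epsilon>0$ with $|x|+\epsilon<1$, and fix an integer $a\ge2$. The variables
$$\zeta_j=\frac{\mathbf W(a^j)-\mathbf W(a^{j-1})}{\sqrt{a^j-a^{j-1}}},\qquad 1\le j\le\log_an_T,$$
are independent and standard normal. For large $T$, each satisfies $|\zeta_j/\sqrt{2L}-x|\le\epsilon$ with probability at least $(\log T)^{-(|x|+\epsilon)^2}$. So at least one does, with probability tending to one. For this $j$, the upper bound just proved shows that $\mathbf W(a^j)/\sqrt{2a^jL}$ is within $\epsilon+3a^{-1/2}$ of $x$. Apply this to a finite net of points $x$, with $\epsilon$ small and $a$ large.

(iii) With probability at least $1-\epsilon/2$, all $S_k$ with $k$ beyond some $k_0$ have eigenvalues at least $1/2$. For $2\le k\le k_0$, we have $u'S_ku\ge(u'(Z_1-Z_2))^2/(2k_0)$. The functions $u\mapsto\mathsf P(|u'(Z_1-Z_2)|\le\delta)$ are upper semicontinuous on the unit sphere and decrease to zero as $\delta\downarrow0$. By Dini's theorem, they do so uniformly.

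(iv) Put $n=\lfloor T/l\rfloor$. Call a block bad if its own sample covariance matrix has an eigenvalue below $1/2$. By stationarity, (i) and Markov's inequality, at most a quarter of all blocks are bad with probability tending to one. In that case, Hoeffding's inequality bounds by $Be^{-n/8}\to0$ the probability that some bootstrap series contains more than $n/2$ bad blocks. The covariance matrix of a series dominates the average of those of its blocks. This proves the first claim.

Let $V_i$ be the block sums of $(Z_t,Z_tZ_t'-I)$, with average $\bar V$ and empirical total variance $\hat\sigma^2$. Summability of the autocovariances gives $\bar V=O_{\mathsf P}(l/\sqrt T)$. The two cited results give $\max_i|V_i|=O_{\mathsf P}(\sqrt T)$ and $\hat\sigma^2=O_{\mathsf P}(l)$. For the sum $\Sigma^*$ of $n$ resampled block sums and $j\ge2$, Rosenthal's inequality yields
$$\mathsf E^*|\Sigma^*|^j\le C_j\Big(|n\bar V|^j+(n\hat\sigma^2)^{j/2}+n\hat\sigma^2\max_i|V_i-\bar V|^{j-2}\Big)=O_{\mathsf P}(T^{j/2}).$$
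Writing $\Sigma^*=(\Sigma_1^*,\Sigma_2^*)$, we have $W^*=\Sigma_2^*/(nl)-\Sigma_1^*\Sigma_1^{*\prime}/(nl)^2$. Thus all conditional moments of $\sqrt TW^*$ are $O_{\mathsf P}(1)$, and its conditional covariance tends to $\Gamma$. The conditional Markov and Chebyshev inequalities finish the proof, since $B\to\infty$. ∎

For $a\in\mathbb R^p$ and $W\in\mathbb S$, define
$$G(a):=U^{-1}\operatorname{diag}(a)U,\qquad h(W):=(u_i'Wu_i)_{i\le p},\qquad G_W:=G(h(W)),$$
$$H=H(W):=G\big((1+h(W))^{-1/2}-1\big),\qquad K:=E^{-1/2}D,\qquad\beta:=2\big((R^{-1})_{ij}\big)_{i<j}.$$
The map $G$ is linear and multiplicative. The next lemma gives an exact formula for the error of the delta method.

**Lemma 2.** *The map $D$ is onto, with kernel $\mathcal V=\{G(a)+G(a)':a\in\mathbb R^p\}$. We have $K\Gamma K'=I_d$, $|KW|\le C|W|$, $|\beta'DW|\le C|W|$ and $\beta'E\beta\le C$. If $S=I+W$ satisfies $u_i'Su_i>0$ for all $i$, then*
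$$E^{-1/2}(\varrho(S)-\rho)=KW+N(W),\qquad N(W):=K(HW+WH'+HSH'),\tag{2}$$
$$\tau(W):=\beta'(\varrho(S)-\rho)=\operatorname{tr}W+2\operatorname{tr}H+2\operatorname{tr}(HW)+\operatorname{tr}(HSH').\tag{3}$$
*If $|W|\le1/2$, then*
$$C|N(W)|\ge\tau(W)-\beta'DW\ge\tfrac14|H|^2-4|W|^2.\tag{4}$$

*Proof.* With $h=h(W)$, we have $(DW)_{ij}=u_i'Wu_j-\frac12\rho_{ij}(h_i+h_j)$. If $UWU'$ has zero diagonal, then $DW$ lists its off-diagonal entries. So $D$ is onto. Further, $DW=0$ if and only if $UWU'=\operatorname{diag}(a)R+R\operatorname{diag}(a)$ for some $a$, that is, $W=G(a)+G(a)'$. The identity $K\Gamma K'=I_d$ holds by definition, and it bounds $K$ because $\Gamma$ is positive definite.

Let $\Phi=(I+H)S(I+H)'$. Then $U\Phi U'$ is $USU'$ rescaled to unit diagonal, so $U(\Phi-I)U'$ has zero diagonal. Consequently,
$$\varrho(S)-\rho=D(\Phi-I),\qquad\tau(W)=\operatorname{tr}\big(R^{-1}U(\Phi-I)U'\big)=\operatorname{tr}(\Phi-I).$$
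Now $\Phi-I=W+(H+H')+HW+WH'+HSH'$ and $H+H'\in\mathcal V$. This proves (2) and (3).

The linear part of (3) is $\beta'DW=\operatorname{tr}W-\sum_ih_i$, which gives the bounds on $\beta'D$ and $\beta'E\beta$. The first inequality in (4) follows from $\tau(W)-\beta'DW=\beta'E^{1/2}N(W)$. For the second, convexity gives $2\operatorname{tr}H+\sum_ih_i\ge0$. Moreover, $\operatorname{tr}(HSH')\ge\frac12|H|^2$ and $2|H||W|\le\frac14|H|^2+4|W|^2$. ∎

To bound $H$, we view it as an interpolant. For a function $\varphi$ on the unit sphere, $\mathcal I\varphi:=U^{-1}(\varphi(u_i))_{i\le p}$ is the coefficient vector of the linear form that agrees with $\varphi$ at $u_1,\ldots,u_p$. Since $(U^{-1})'U^{-1}=R^{-1}$,
$$\kappa_n(R)=\sum_{j_1,\ldots,j_n}\big|\mathcal I(x_{j_1}\cdots x_{j_n})\big|^2.\tag{5}$$

**Lemma 3.** *For every smooth odd function $\varphi$ on the unit sphere, $|\mathcal I\varphi|\le C\sqrt{\bar\kappa}\,\|\varphi\|_{C^{p-1}}$.*

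*Proof.* There is a unit vector $e$ with $|e'u_i|\ge c$ for all $i$, as a uniformly random choice shows. The points $y_i=u_i/(e'u_i)$ lie in the hyperplane $\{e'y=1\}$ and have norm at most $1/c$. On this hyperplane, let $\psi(y)=|y|^m\varphi(y/|y|)$ and
$$P(y)=\sum_{j=1}^p\int\psi^{(j-1)}(t_1y_1+\cdots+t_jy_j)[y-y_1,\ldots,y-y_{j-1}]\,dt.$$
The $j$-th integral is over the simplex $\{t\ge0,\ t_1+\cdots+t_j=1\}$, with the uniform measure of mass $1/(j-1)!$. This is the Kergin interpolant, and it satisfies $P(y_i)=\psi(y_i)$ for all $i$ (Kergin, 1980; Micchelli and Milman, 1980).

By the formula, $P$ has degree at most $p-1\le m$ and coefficients bounded by $C\|\varphi\|_{C^{p-1}}$. Hence $\tilde P(x)=(e'x)^mP(x/e'x)$ is a homogeneous polynomial of degree $m$ whose coefficients obey a bound of the same form. Because $m$ and $\varphi$ are odd, $\tilde P(u_i)=\varphi(u_i)$. So $\mathcal I\varphi=\mathcal I\tilde P$, and (5) with the Cauchy–Schwarz inequality gives the claim. ∎

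We record some consequences. From (5), Lemma 3, $\kappa_1=p$ and $x_j=\sum_ix_jx_i^2$, we get $c\le\kappa\le C\bar\kappa$.

The columns of $G((\varphi(u_i))_i)$ are the vectors $\mathcal I(x_j\varphi)$. Therefore the symmetric multilinear map $(V_1,\ldots,V_n)\mapsto G(h(V_1)\cdots h(V_n))$ on $\mathbb S^n$ has squared Hilbert–Schmidt norm $\kappa_{2n+1}$. For $n=1$, a leading singular vector $w\in\mathbb S$ with $|w|=1$ gives
$$c\sqrt\kappa\,|\langle w,W\rangle|\le|G_W|\le\sqrt\kappa\,|W|.\tag{6}$$

Suppose that $u_i'Su_i\ge\eta$ for all $i$, where $\eta\le1/2$. Let $\omega$ denote any factor of the form $C_\eta(1+|W|)^C$. Choose a smooth function on $\mathbb R$ with bounded derivatives that equals $(1+y)^{-1/2}-1$ for $y\ge\eta-1$. Its Taylor remainder of order $n$ is $y^{n+1}\chi_n(y)$, where $\chi_n$ and its derivatives are bounded. Applying Lemma 3 to $x_j(x'Wx)^{n+1}\chi_n(x'Wx)$ gives, for $1\le n\le m$,
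$$\Big|H-\sum_{j=1}^n\tbinom{-1/2}{j}G_W^j\Big|\le\sqrt{\bar\kappa}\,|W|^{n+1}\omega.\tag{7}$$
Inserting the case $n=1$ into (2) and (3), and using $|\operatorname{tr}H|\le C_\eta|W|$, we obtain
$$Q(W):=E^{-1/2}q(W)=K\big(\tfrac14G_WG_W'-\tfrac12G_WW-\tfrac12WG_W'\big),\tag{8}$$
$$|Q(W)|\le C\kappa|W|^2,\qquad|N(W)-Q(W)|\le\bar\kappa|W|^3\omega,\tag{9}$$
$$|\tau(W)|\le\big(|W|+\kappa|W|^2+\bar\kappa|W|^4\big)\omega.\tag{10}$$

The next lemma shows that the nonlinear terms really reach the order $\gamma_T$.

**Lemma 4.** *Let*
$$Y_T:=\max\Big\{\frac{k|H(W_k)|^2}{\kappa L+\bar\kappa}:2\le k\le n_T,\ |W_k|\le\tfrac12\Big\},$$
*with $\max\emptyset=0$. Then $\lim_{\delta\downarrow0}\limsup_T\mathsf P(Y_T\le\delta)=0$.*

*Proof.* It suffices to show that $\mathsf P(Y_T\le\delta_T)\to0$ for every sequence $\delta_T\to0$. By passing to subsequences, we may assume that $\bar\kappa/(\kappa L+\bar\kappa)$ converges.

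Suppose that the limit is zero. For $|W_k|\le1/2$, (6) and (7) give
$$\sqrt k\,|H(W_k)|\ge c\sqrt{\kappa k}\,|\langle w,W_k\rangle|-C\sqrt{\bar\kappa k}\,|W_k|^2.$$
By Lemma 1(i), almost surely $\sup_k\sqrt k|W_k|^2<\infty$ and only finitely many $k$ have $|W_k|>1/2$. By Lemma 1(ii), $\max_{k\le n_T}\sqrt k|\langle w,W_k\rangle|\ge c\sqrt L$ with probability tending to one. Hence $\mathsf P(Y_T\ge c)\to1$.

Suppose that the limit is positive. By Lemma 3, the matrix-valued homogeneous polynomials $W\mapsto G_W^j/\sqrt{\bar\kappa}$, $1\le j\le(m-1)/2$, have bounded coefficients. Along a further subsequence they converge to polynomials $P_j$. The last of these is nonzero, because its symmetric multilinear form has Hilbert–Schmidt norm one. Let $n$ be the smallest index with $P_n\ne0$. For fixed $k$, on the event $|W_k|\le1/2$, (7) gives
$$\liminf_T\frac{k^{n/2}|H(W_k)|}{\sqrt{\bar\kappa}}\ge c\,|P_n(\sqrt kW_k)|-Ck^{-1/2}|\sqrt kW_k|^{n+1}.$$
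As $k\to\infty$, $\sqrt kW_k$ has a nondegenerate normal limit, at which $P_n$ is almost surely nonzero. The probability that the right side is positive therefore tends to one. Thus $\liminf_TY_T>0$ almost surely along the subsequence. ∎

Finally, we need a bound for matrix roots that does not involve the condition number. See Mathias (1997) for bounds of this kind.

**Lemma 5.** *If $\Delta:=E^{-1/2}\hat EE^{-1/2}-I$ satisfies $|\Delta|\le1/2$, then $|\hat E^{-1/2}E^{1/2}-I|\le\sqrt2\,|\Delta|$.*

*Proof.* Put $F=\hat E^{-1/2}E^{1/2}$. Let $x$ and $y$ be eigenvectors of $\hat E^{1/2}$ and $E^{1/2}$ with eigenvalues $\hat\sigma$ and $\sigma$. Then
$$x'(F-I)y=\Big(\frac\sigma{\hat\sigma}-1\Big)x'y=-\frac{\sigma}{\sigma+\hat\sigma}\Big(\frac{\hat\sigma}\sigma-\frac\sigma{\hat\sigma}\Big)x'y=-\frac\sigma{\sigma+\hat\sigma}\,x'F\Delta y.$$
Summing squares over two orthonormal eigenbases gives $|F-I|\le|F\Delta|$. Finally, $F'F=(I+\Delta)^{-1}$ has eigenvalues at most $2$. ∎

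*Proof of Theorem 1*

Since $K$ is bounded and $K\Gamma K'=I_d$, Lemma 1(i) and a subsequence argument give $\sqrt TKW_T\to_d\mathcal N(0,I_d)$.

Let $\kappa=o(\sqrt T)$. Then $|G_{W_T}|\to_p0$ by (6). For $|G_W|\le1/2$, the binomial series $H=\sum_{j\ge1}\binom{-1/2}jG_W^j$ gives $|H|\le|G_W|$. Hence $\sqrt T|N(W_T)|=O_{\mathsf P}(\kappa/\sqrt T)$, and (2) proves sufficiency.

Conversely, suppose that the normal limit holds and that $\kappa\ge c\sqrt T$ along a subsequence. We may assume that the bounded vectors $E^{1/2}\beta$ converge. Then $\sqrt T\tau(W_T)$ and $\sqrt T\beta'DW_T$ have the same limit law.

The identity $G_W=(I+H)^{-2}-I$ implies $|H|\ge c\min(1,|G_W|)$. By (4) and (6),
$$\sqrt T\tau(W_T)-\sqrt T\beta'DW_T\ge c\min\big(1,\langle w,\sqrt TW_T\rangle^2\big)-o_{\mathsf P}(1).$$
The first term on the right is nonnegative, and for large $T$ it exceeds a fixed positive number with probability at least $1/2$. By tightness, $\mathsf E\arctan(\sqrt T\tau(W_T))-\mathsf E\arctan(\sqrt T\beta'DW_T)$ then has a positive lower limit. This contradicts the equality of the limit laws. ∎

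*Proof of Theorem 2*

*Step 1: $\gamma_T=O(1)$.* By (2), $E^{-1/2}\hat EE^{-1/2}$ is the empirical covariance matrix of the vectors $\sqrt T(KW_b^*+N(W_b^*))$. By (9) and Lemma 1(iv),
$$\frac TB\sum_b|N(W_b^*)|^2=O_{\mathsf P}\Big(\frac{\kappa^2}T+\frac{\bar\kappa^2}{T^2}\Big)=o_{\mathsf P}(1).$$
So this covariance matrix tends to $I_d$, and Lemma 5 gives
$$A_T=(1+o_{\mathsf P}(1))\max_{2\le k\le T}\frac k{\sqrt T}\big\|K(W_k-W_T)+N(W_k)-N(W_T)\big\|_1.$$

We split the maximum at $n_T$. Since $\max_kk|W_k|=O_{\mathsf P}(\sqrt T)$, (9) yields
$$\max_{n_T<k\le T}\frac k{\sqrt T}|N(W_k)|=O_{\mathsf P}\Big(\frac{\kappa\sqrt L}{\sqrt T}+\frac{\bar\kappa L}T\Big)=o_{\mathsf P}(1).$$
This includes $k=T$. For $k\le n_T$, the linear term is uniformly $o_{\mathsf P}(1)$, by Lemma 1(i) and $n_T/T\to0$. The maximum therefore equals $\max(A_T^\circ,F_T)+o_{\mathsf P}(1)$, where
$$A_T^\circ:=\max_{2\le k\le T}\frac k{\sqrt T}\|K(W_k-W_T)\|_1\to_dA,\qquad F_T:=\max_{2\le k\le n_T}\frac k{\sqrt T}\|N(W_k)\|_1 .$$

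Almost surely, $\sup_kk|W_k|^3(1+|W_k|)^C<\infty$. By (9) and Lemma 1(iii), replacing $N$ by $Q$ thus changes $F_T$ by $O_{\mathsf P}(\bar\kappa/\sqrt T)$. Next,
$$\frac k{\sqrt T}Q(W_k)=\frac{2L}{\sqrt T}\,Q\Big(\sqrt{k/(2L)}\,W_k\Big),$$
and the quadratic maps $2LT^{-1/2}Q$ have bounded coefficients. Lemma 1(ii) now gives
$$F_T=c_T+O_{\mathsf P}(\bar\kappa/\sqrt T)+o_{\mathsf P}(1),\qquad A_T=\max(A_T^\circ,F_T)+o_{\mathsf P}(1)=O_{\mathsf P}(1).\tag{11}$$

By (9), $c_T\le C\gamma_T$. Replacing $W$ by $tW$ in (4) and letting $t\to0$ shows that $C|Q(W)|\ge|G_W|^2/16-4|W|^2$. Taking for $W$ a small fixed multiple of $w$ in (6), we get $c_T\ge(c\kappa-C)L/\sqrt T$. This proves (c) and sufficiency in (a). Applied along subsequences, (11) also proves necessity in (b).

*Step 2: $\gamma_T\to\infty$.* If $\hat E$ is positive definite, the Cauchy–Schwarz inequality gives
$$A_T\ge(\beta'\hat E\beta)^{-1/2}\max_k\frac k{\sqrt T}|\tau(W_k)-\tau(W_T)|.$$
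By (10) and Lemma 1(iv),
$$\beta'\hat E\beta\le\frac TB\sum_b\tau(W_b^*)^2=O_{\mathsf P}\Big(1+\frac{\kappa^2}T+\frac{\bar\kappa^2}{T^3}\Big)=o_{\mathsf P}(\gamma_T^2).$$
Likewise, $\sqrt T\tau(W_T)=o_{\mathsf P}(\gamma_T)$. On the other hand, (4) and Lemma 1(i) give
$$\max_k\frac k{\sqrt T}|\tau(W_k)|\ge\tfrac14\gamma_TY_T-O_{\mathsf P}(1).$$
Lemma 4 implies $A_T\to_p\infty$, which completes (b).

*Step 3: necessity in (a).* By Step 2, it remains to exclude $A_T\to_dA$ along a subsequence on which $\gamma_T$ has a finite positive limit. By (4) and Lemma 1(i), $CF_T\ge\gamma_TY_T/4-o_{\mathsf P}(1)$. Lemma 4 then provides $x>0$ with $\limsup\mathsf P(F_T\le x)\le1/2$.

Define $A_T^{\circ\circ}$ like $A_T^\circ$, with $kW_k$ replaced by $\sum_{2n_T<t\le k}(Z_tZ_t'-I)$ for every $k$. Since $n_T/T\to0$, we have $A_T^{\circ\circ}-A_T^\circ\to_p0$. Now $F_T$ depends only on the $Z_t$ with $t\le n_T$, and $A_T^{\circ\circ}$ only on those with $t>2n_T$. By strong mixing,
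$$\limsup\mathsf P\big(\max(A_T^{\circ\circ},F_T)\le x\big)\le\tfrac12\mathsf P(A\le x)<\mathsf P(A\le x).$$
In view of (11), $A_T$ does not converge in distribution to $A$. ∎

*Proof of Theorem 3*

Put $S=S_T$ and $\hat U=\operatorname{diag}((u_i'Su_i)^{-1/2})\,US^{1/2}$. This matrix has unit rows $\hat u_i'$, and $\hat R_T=\hat U\hat U'$. For a monomial $\varphi$ of degree $n\in\{3,m\}$,
$$\hat U^{-1}(\varphi(\hat u_i))_i=S^{-1/2}\mathcal I\varphi_S,\qquad\varphi_S(x):=(x'Sx)^{-(n-1)/2}\varphi(S^{1/2}x).$$
If $|W_T|\le1/2$, the odd function $\varphi_S-\varphi$ has $C^{p-1}$ norm at most $C|W_T|$. Lemma 3 and (5) then give $|\sqrt{\kappa_n(\hat R_T)}-\sqrt{\kappa_n(R)}|\le C\sqrt{\bar\kappa}\,|W_T|$. Hence $|\sqrt{\hat\gamma_T/\gamma_T}-1|\le C\sqrt{L+1}\,|W_T|\to_p0$. ∎

*Proof of Theorem 4*

The map $K\Gamma^{1/2}$ has orthonormal rows and kernel $\Gamma^{-1/2}\mathcal V$. Therefore
$$|KW|=\operatorname{dist}\big(\Gamma^{-1/2}W,\Gamma^{-1/2}\mathcal V\big),\tag{12}$$
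which proves the last assertion of the theorem.

Let $\tilde Z_t=(I+T^{-1/2}g(t/T))^{1/2}Z_t$, with sample mean $\bar Z$ and sample covariance matrix $S$. Put $\hat Z_t=S^{-1/2}(\tilde Z_t-\bar Z)$. Define $\hat U$ as in the previous proof with this $S$, and let $\hat D,\hat G,\hat{\mathcal V}$ be the objects belonging to $\hat U$. Then $\xi_t=\hat D(\hat Z_t\hat Z_t'-I)$ and $\tilde E=\hat D\hat\Gamma\hat D'$, where $\hat\Gamma$ is formed like $\tilde E$ from the matrices $\hat Z_t\hat Z_t'-I$. As in (12), whenever $\hat\Gamma$ is positive definite,
$$\tilde A_T=\max_k\operatorname{dist}\big(\hat\Gamma^{-1/2}\Xi_k,\hat\Gamma^{-1/2}\hat{\mathcal V}\big),\qquad\Xi_k:=\frac1{\sqrt T}\sum_{t\le k}(\hat Z_t\hat Z_t'-I).$$

Neither $\Xi_k$ nor $\hat\Gamma$ depends on $\Lambda_T$. Expanding the root, and using the ergodic theorem with an approximation of $g$ by step functions, we find that $T^{-1/2}\sum_{t\le sT}(\tilde Z_t\tilde Z_t'-I)$ converges weakly to $\Gamma^{1/2}\mathbf W(s)+\int_0^sg$. The partial sums of the $\tilde Z_t$ are uniformly $O_{\mathsf P}(\sqrt T)$. So $\bar Z$ and $S-I$ are $O_{\mathsf P}(T^{-1/2})$, and $\Xi_{\lfloor sT\rfloor}$ converges weakly to $\Gamma^{1/2}(\mathbf W(s)-s\mathbf W(1))+J(s)$.

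Moreover, $|\hat Z_t\hat Z_t'-Z_tZ_t'|\le O_{\mathsf P}(T^{-1/2})(1+|Z_t|^2)$ uniformly in $t$. The block sums of these differences have average square $O_{\mathsf P}(l^2/T)=o_{\mathsf P}(l)$. Lahiri's theorem and the bound on $\bar V$ in the proof of Lemma 1 thus give $\hat\Gamma\to_p\Gamma$.

It remains to compare the two kernels. We have $\hat G(a)=S^{-1/2}G(a)S^{1/2}$ and
$$|G(a)+G(a)'|^2=2|G(a)|^2+2\operatorname{tr}\big(G(a)^2\big)=2|G(a)|^2+2|a|^2.$$
Hence, for $|S-I|\le1/2$ and every $U$,
$$\big|\hat G(a)+\hat G(a)'-G(a)-G(a)'\big|\le C\,|S-I|\,|G(a)+G(a)'|.$$
Both kernels have dimension $p$, so the orthogonal projections onto them differ by $O_{\mathsf P}(T^{-1/2})$. With (12), it follows that $\tilde A_T=\max_k|K\Xi_k|+o_{\mathsf P}(1)$.

Every subsequence has a further one along which $K$ converges to some $K_\infty$ with $K_\infty\Gamma K_\infty'=I_d$. Along it, both probabilities in the theorem tend to $\mathsf P(\sup_s|B^d(s)+K_\infty J(s)|>x)$. ∎

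*Proof of (1)*

Here $\Gamma$ is twice the identity and $U=R^{1/2}$. By symmetry, $\mathbf 1$ is an eigenvector of $E$. We have $\beta=-2\rho_0\,\mathbf 1/(\varepsilon(1-\rho_0))$ and $\beta'DW=\langle I-R,W\rangle$. So $\beta'E\beta=2|I-R|^2=12\rho_0^2$, and the eigenvalue is $\varepsilon^2(1-\rho_0)^2$. Since $D(vv')=\frac13\varepsilon(1-\rho_0)\mathbf 1$, we obtain $K(vv')=\frac13\mathbf 1$.

For bounded $W$ and $h=h(W)$, we have $G_W=(3\varepsilon)^{-1/2}vh'U+O(1)$. By (8),
$$\|Q(W)\|_1=\frac{h'Rh}{12\varepsilon}+O(\varepsilon^{-1/2}).$$
As $W$ ranges over $\{|W|\le\sqrt2\}$, the vector $h$ ranges over the image of the unit ball under $(2R^{\circ2})^{1/2}$. The maximum of $h'Rh$ is thus the largest eigenvalue of $2RR^{\circ2}$, which tends to $2\cdot\frac32\cdot\frac34=\frac94$. Therefore $c_T\sim2LT^{-1/2}\cdot3/(16\varepsilon)$, as claimed. ∎
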